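\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\G{\mathcal{G}}
\def\Ex{\mathcal{E}}
\def\R{\mathcal{R}}
\def\va{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{\bf Exact Tail Bounds for Additive Functionals of Markov Chains under a Drift Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the tail behaviour that a drift condition imposes on unbounded additive functionals of a Markov chain. Our explicit inequality improves the theorem of Adamczak and Bednorz: both its Gaussian term and its Weibull term carry the best possible constant. The Weibull constant depends on the chain only through the rate of the drift, and the minorization constants enter only the remainder, to the optimal order. We identify the worst-case quantiles up to a factor $1+o(1)$ in all ranges of deviations and construct chains attaining them. The results extend to subgeometric drift conditions and need no aperiodicity.
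\\
AMS 2020 subject classifications: Primary 60E15, 60J05, secondary 60F10, 65C05\\
Keywords: Markov chains, drift criteria, exponential inequalities, optimal constants
\end{abstract}

\section{Introduction}

The subject of this paper is the size of the sums
\[
S_n=\sum_{i=0}^{n-1}\big(g(X_i)-\pi g\big),\qquad S_n^*=\max_{k\le n}|S_k|,
\]
where $(X_i)_{i\ge0}$ is a Markov chain with invariant law $\pi$ and $g$ may be unbounded.

Tail bounds for $S_n$ give confidence intervals for Markov chain Monte Carlo algorithms, so they should involve only quantities that can be read off the transition kernel. Such bounds have been obtained by regeneration \cite{Ad,AB,BC,DGM,Le}, through mixing coefficients \cite{MPR,DGMe,DMR}, by cumulants \cite{DMNS} and through the Poisson equation \cite{DMNSS}. For unbounded $g$ they consist of a Gaussian part and a heavier part caused by long excursions. The best constant in the first part is dictated by the central limit theorem. Our aim is to find the best constant in the second, and the way in which the two parts combine.

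Let us describe the setting. The chain lives on a countably generated space $(\mathcal X,\mathcal B)$, has kernel $P$ and is positive Harris recurrent. We write $\P_\mu$ for its law when $X_0\sim\mu$. Throughout, $C$ is a set with $\pi(C)>0$ such that, for some $m\ge1$, $\delta\in(0,1]$ and a probability measure $\nu$,
\begin{equation}\label{small}
P^m(z,\cdot)\ge\delta\nu(\cdot),\qquad z\in C.
\end{equation}
In the Introduction we restrict ourselves to the geometric drift condition: for some $V\colon\mathcal X\to[1,\infty)$, $\lambda\in(0,1)$ and $b\ge0$,
\begin{equation}\label{geo}
PV\le(1-\lambda)V+b1_C,\qquad K:=\sup_CV<\infty .
\end{equation}
The functions we consider satisfy, for some $s,\kappa>0$,
\begin{equation}\label{growth}
|g|\le\kappa(\log V)^s .
\end{equation}
Let $\sigma^2=\lim_n n^{-1}\E_\pi S_n^2$ be the asymptotic variance. Our starting point is Theorem 1 of \cite{AB}, which we recall with the deviation expressed through the confidence level.

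\medskip
\noindent{\bf The Adamczak--Bednorz inequality} {\it Assume \eqref{small} with $m=1$, \eqref{geo} and \eqref{growth}. For $x\in\mathcal X$ and $\eta\in(0,1]$ there are explicit constants $A,A',A''$ such that for $n\ge2$ and $u\ge1$,
\[
\P_x\Big(|S_n|>\sigma\sqrt{2(1+\eta)nu}+Au^{s+1}+A'u(\log n)^{s+1}\Big)\le A''e^{-u}.
\]}

The constants $A,A'$ given there grow like $\delta^{-(s+1)}$ as $\delta\to0$, and $A$ grows like $1/\eta$ as $\eta\to0$. The authors ask for a better dependence on $\delta$ and $s$, and for an extension to $m>1$. We show that $A$ can essentially be replaced by
\[
\frac{\kappa}{(s+1)a},\qquad\text{where}\quad a=\log\frac1{1-\lambda},
\]
whatever the values of $m,\delta,b,K$, and by no smaller number. For $u\ge1$ put
\[
\R_u=\{(v,w)\in[0,u]^2:\ v+w\le u+\log u\}.
\]

\begin{theo}\label{thA}
Assume \eqref{small}, \eqref{geo} and \eqref{growth}. Let $x\in\mathcal X$, $n\ge1$ and
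\[
\beta=K+\frac b{1-\lambda},\qquad \ell=\log\frac\beta\lambda+2s+2,\qquad L=1+\log\Big(\frac{V(x)}{1-\lambda}+n\beta\Big).
\]
Then for every $u\ge1$,
\begin{equation}\label{main}
\P_x\Big(S_n^*>\max_{(v,w)\in\R_u}\Big\{\sigma\sqrt{2nv}+\frac{\kappa(L+w)^{s+1}}{(s+1)a}\Big\}+Mu\Big)\le28e^{-u},
\end{equation}
where
\[
M=\frac\kappa a\Big(\frac{6(L+\log u)^{s+1}}{s+1}+42\,\frac m\delta\,\ell^{s+1}\Big).
\]
In particular, the maximum may be replaced by $\sigma\sqrt{2nu}+\kappa(L+u)^{s+1}/((s+1)a)$.
\end{theo}

The second theorem identifies the worst possible behaviour of the quantiles
\[
t_n(u)=\inf\{t:\ \P_x(S_n^*>t)\le e^{-u}\}.
\]
It assumes no relation between $n$ and $u$.

\begin{theo}\label{thB}
For $\lambda\in(0,1)$ and $s,\kappa,\sigma>0$ define
\[
Q_n(u)=\max\Big\{\sigma\sqrt{2nv}+\kappa\,\frac{w^{s+1}-(w-an)_+^{s+1}}{(s+1)a}:\ v,w\ge0,\ v+w\le u,\ v\le an\Big\}.
\]
(i) If \eqref{small}, \eqref{geo}, \eqref{growth} hold and the asymptotic variance is $\sigma^2$, then for every starting point
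\[
\limsup_{\min(n,u)\to\infty}\frac{t_n(u)}{Q_n(u)}\le1 .
\]
(ii) There are a chain on $\mathbb Z$, started at $0$, and a function $g$ satisfying the assumptions of (i) with $m=\delta=1$, for which $t_n(u)/Q_n(u)\to1$ as $\min(n,u)\to\infty$.
\end{theo}

\paragraph{Remarks} We now explain these statements and relate them to earlier work.

1. The function $Q_n$ has three regimes. It is equivalent to $\sigma\sqrt{2nu}$ for $u\ll n^{1/(2s+1)}$, to $\kappa u^{s+1}/((s+1)a)$ for $n^{1/(2s+1)}\ll u\le an$, and to $\kappa nu^s$ for $u\gg n$. Theorem \ref{thB} also covers both transitions. Taking $u$ proportional to $n^{1/(s+1)}$ in \eqref{main} gives, for every $\va>0$,
\begin{equation}\label{LD}
\limsup_{n\to\infty}n^{-1/(s+1)}\log\P_x(S_n^*>n\va)\le-\Big(\frac{(s+1)a\va}\kappa\Big)^{1/(s+1)},
\end{equation}
with equality for the chain of Theorem \ref{thB}(ii).

2. Since $u(\log u)^{s+1}=O(u^{s+1})$, Theorem \ref{thA} contains the inequality recalled above, with $\eta=0$, for all $m$ and for maxima of partial sums. The minorization constants appear only in a term proportional to $um/\delta$, which is multiplied neither by $\log n$ nor by $u^s$. Proposition \ref{remainder} shows that this term and the term $u(\log n)^{s+1}$ are both necessary.

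3. Both theorems are special cases of results in Section \ref{secMain}. Theorem \ref{thDrift} allows a general concave drift function and an arbitrary monotone envelope of $g$, subject to a square integrability condition. Theorem \ref{thExact} extends Theorem \ref{thB} to subexponentially ergodic chains, for which it covers bounded functions as well.

4. Lema\'nczyk \cite[Theorem 4.1]{Le} removed the assumption $m=1$ from \cite{AB}, with $30n\sigma^2$ in place of the optimal $2n\sigma^2$ in the Gaussian exponent. Durmus, Moulines, Naumov and Samsonov \cite[Theorem 5]{DMNS} have the optimal Gaussian constant for stationary chains, but a heavy term of order $u^{s+3}$. The bound of \cite{DMNSS} has a remainder of order at least $n^{1/4}u^{s+2}$. The inequality of \cite{MPR} has the right exponent $s+1$, with a variance proxy and unspecified constants. Under subgeometric drift, Douc, Guillin and Moulines \cite[Theorem 4]{DGM} bound the tail of a regeneration block with the right Weibull exponent and an unspecified constant. To our knowledge the optimal constant in the heavy term has not been identified under any of these drift conditions.

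Exact rates are known for particular models, such as the M/M/1 queue \cite{BGM} and one-dimensional diffusions \cite{BBLZ}. For independent summands, the competition between a Gaussian fluctuation and one large jump goes back to A.~V.~Nagaev \cite{Na}; see \cite{BKLP} for the transition and \cite{FN,Rio,BMP} for inequalities.

5. The optimality in Theorem \ref{thB} concerns the class of all chains with a given drift rate. A particular chain may behave better. Our extremal chains are not reversible, and we do not know the best constant under reversibility. We do not treat suprema of empirical processes, and the numbers $6$, $28$ and $42$ have not been optimized.

\medskip
The paper is arranged as follows. Section \ref{secExc} constructs a martingale from the excursions out of $C$, without splitting the chain. Section \ref{secDrift} shows that under a drift condition a whole excursion lies below a deterministic orbit started at a random height; this is the source of the optimal constant. Section \ref{secTool} contains the exponential estimates. In Section \ref{secMain} we combine these ingredients and prove the lower bounds.

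\section{Excursions from the small set}\label{secExc}

\subsection{Notation and preliminaries}

Put $f=g-\pi g$ and $\gamma=m/\delta\ge1$, and write $\osc F=\sup F-\inf F$. The symbol $\Ex$ denotes a standard exponential variable. Let
\[
\tau=\min\{k\ge1:X_k\in C\},\quad \tau_0=\min\{k\ge0:X_k\in C\},\quad \tau_j=\min\{k>\tau_{j-1}:X_k\in C\}.
\]
Let $\G_j$ be the $\sigma$-field of the past up to $\tau_j$, with $\G_{-1}$ trivial. The sequence $Z_j=X_{\tau_j}$ is a Markov chain on $C$, whose kernel we denote by $P_C$. The variable
\[
N_k=\#\{0\le i<k:X_i\in C\}=\min\{j:\tau_j\ge k\}
\]
is a $(\G_j)$-stopping time bounded by $k$. For $j\ge1$ set
\[
\xi_j=\sum_{k=\tau_{j-1}+1}^{\tau_j}f(X_k),\qquad A_j=\sum_{k=\tau_{j-1}+1}^{\tau_j}|f(X_k)|,\qquad A_0=\sum_{k=0}^{\tau_0}|f(X_k)|.
\]

We use two classical facts \cite[Section 10.4]{MT}. The restriction of $\pi$ to $C$ is invariant for $P_C$. Moreover, for every nonnegative functional $F$ of the path, Kac's formula holds:
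\begin{equation}\label{Kac}
\E_\pi F=\int_C\E_z\sum_{i=1}^\tau F(X_i,X_{i+1},\dots)\,\pi(dz).
\end{equation}
(The usual formula for functions of the state, applied to $x\mapsto\E_xF$, gives this version.) In particular $\int_C\E_z\tau\,\pi(dz)=1$.

In the rest of this section $B$ and $T$ are finite positive numbers such that
\begin{equation}\label{BT}
\E_zA_1^2\le B^2,\qquad \E_z\E_{X_k}\tau\le T\qquad\text{for all } z\in C,\ k\ge0 .
\end{equation}

\subsection{The excursion martingale}

\begin{lema}\label{Poisson}
If $F$ is bounded on $C$ and $\int_CF\,d\pi=0$, then $h-P_Ch=F$ has a bounded solution with $\osc h\le\gamma\osc F$.
\end{lema}

\begin{proof}
For $z\in C$ let $\tilde P(z,\cdot)$ be the $\P_z$-law of $Z_{N_m}$. Since $\tau_{N_m}$ is the first visit to $C$ at or after time $m$, \eqref{small} gives $\tilde P(z,\cdot)\ge\delta\nu'$, where $\nu'=\P_\nu(Z_0\in\cdot)$. Since $1\le N_m\le m$, the kernel $\bar P=m^{-1}\sum_{j=1}^mP_C^j$ satisfies $\bar P(z,\cdot)\ge(\delta/m)\nu'$. It therefore contracts oscillations by the factor $1-\delta/m$.

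The function $\bar F=m^{-1}\sum_{j=1}^m\sum_{i=0}^{j-1}P_C^iF$ has zero integral and $(I-P_C)\bar F=(I-\bar P)F$. Hence $h=\sum_{k\ge0}\bar P^k\bar F$ converges uniformly and solves the equation. By optional stopping, for every bounded stopping time $N$,
\begin{equation}\label{stop}
\E_z\sum_{j=0}^{N-1}F(Z_j)=h(z)-\E_zh(Z_N).
\end{equation}
For $N=N_m$ the left side lies in $[m\inf F,m\sup F]$, because $\inf F\le0\le\sup F$. Thus $\osc h\le m\osc F+(1-\delta)\osc h$.
\end{proof}

A martingale correction of regeneration blocks was used in \cite{Le}, and a decomposition of the conditional variance similar to \eqref{qdec} below in \cite{DMNSS}.

\begin{prop}\label{mart}
There is a function $h$ on $C$ with $|h|\le\gamma B$ such that
\[
\Delta_j=\xi_j+h(Z_j)-h(Z_{j-1}),\qquad j\ge1,
\]
are $(\G_j)$-martingale differences. Let $q(z)=\E_z\Delta_1^2$ on $C$ and $q=0$ outside $C$. Then the limit $\sigma^2$ exists,
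\begin{equation}\label{sigma}
\sigma^2=\pi q\le\int_C\E_zA_1^2\,\pi(dz)+2\gamma B\,\pi|f|,
\end{equation}
and for all $x\in\mathcal X$ and $k\ge0$,
\begin{equation}\label{linear}
\sum_{i=0}^kP^iq(x)\le D+k\sigma^2,\qquad D:=6\gamma^2B^2+2\gamma T\sigma^2 .
\end{equation}
\end{prop}

\begin{proof}
The function $z\mapsto\E_z\xi_1$ is bounded by $B$ and has zero integral by \eqref{Kac}. Let $h$ be the solution given by Lemma \ref{Poisson}, shifted so that $|h|\le\gamma B$. Then $\E_z(\xi_1+h(Z_1))=h(z)$, which gives the martingale property. It also gives, on $C$,
\begin{equation}\label{qdec}
q=P_C(h^2)-h^2+q_0,\qquad q_0(z)=\E_z\big(\xi_1^2+2\xi_1h(Z_1)\big).
\end{equation}
Hence $\pi q=\int_Cq_0\,d\pi$, and the inequality in \eqref{sigma} follows from \eqref{Kac}.

We next identify $\sigma^2$. We have $\E_\pi(\sum_{j=1}^{N_n}\Delta_j)^2=\E_\pi\sum_{i<n}q(X_i)=n\pi q$ and
\[
\Big|S_n-\sum_{j=1}^{N_n}\Delta_j\Big|\le\sum_{k=0}^{\tau_0\wedge(n-1)}|f(X_k)|+\max_{1\le j\le N_n}A_j+2\gamma B .
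\]
By \eqref{Kac}, the second moment of the first term on the right is at most $\int_C\E_z[(\tau\wedge n)A_1^2]\,\pi(dz)$. That of the second is at most $y^2+n\int_C\E_z[A_1^21_{A_1>y}]\,\pi(dz)$ for every $y>0$. Both moments are $o(n)$ by dominated convergence, so $\sigma^2=\pi q$.

Since $q$ vanishes outside $C$, the strong Markov property reduces \eqref{linear} to $x=z\in C$. The function $F(z)=q_0(z)-\sigma^2\E_z\tau$ has zero integral over $C$, and $\osc F\le5\gamma B^2+\sigma^2T$. Let $N=N_{k+1}$. By \eqref{qdec} and optional stopping,
\[
\sum_{i=0}^kP^iq(z)=\E_z\sum_{j=0}^{N-1}q(Z_j)=\E_zh^2(Z_N)-h^2(z)+\E_z\sum_{j=0}^{N-1}F(Z_j)+\sigma^2\E_z\tau_N .
\]
Here $\tau_N$ is the first visit to $C$ after time $k$, so $\E_z\tau_N\le k+T$. By Lemma \ref{Poisson} and \eqref{stop}, the right side is at most
\[
\gamma^2B^2+\gamma(5\gamma B^2+\sigma^2T)+\sigma^2(k+T)\le D+k\sigma^2.\qedhere
\]
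\end{proof}

\section{Drift conditions}\label{secDrift}

\subsection{Concave drift condition}

Let $\phi$ be concave on $[0,\infty)$, with $\phi(0)=0$ and $0<\phi(y)<y$ for $y>0$. Then $y\mapsto y-\phi(y)$ is a convex increasing bijection of $[0,\infty)$. Its inverse $\chi$ is concave and increasing, so
\[
a(r)=\log\chi(e^r)-r
\]
is positive and nonincreasing. We consider the following condition on $V\colon\mathcal X\to[1,\infty)$:
\begin{equation}\label{drift}
PV\le V-\phi(V)\ \text{ outside }C,\qquad \chi(PV)\le\beta\ \text{ on }C .
\end{equation}
As $\chi$ is subadditive, this follows with $\beta=\sup_CV+\chi(b)$ from the condition $PV\le V-\phi(V)+b1_C$ of \cite{DFMS}. A positive concave $\phi$ given only on $[1,\infty)$ fits our convention once it is replaced by $\min(\phi(y),\va y)$, with small $\va$, and extended linearly to $[0,1]$.

For nondecreasing $\psi\colon[0,\infty)\to[0,\infty)$ define
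\begin{equation}\label{H}
H_\psi(w)=\int_0^w\frac{\psi(r)}{a(r)}\,dr,\qquad \Phi(w)=\int_0^w\frac{dr}{a(r)} .
\end{equation}
These functions are nondecreasing and convex.

The supermartingale in the next proof is a variant of the one in \cite{DFMS}, and an integral analogous to $H_\psi$ bounds the mean of an excursion in \cite{DGM}. We use the maximal inequality instead of taking expectations, which controls the entire path at once.

\begin{lema}\label{orbit}
Assume \eqref{drift} and let $W=\max_{0\le k\le\tau_0}\log\chi^{k+1}(V(X_k))$, where $\chi^k$ is the $k$-th iterate of $\chi$. For every initial law $\mu$ with $\mu V<\infty$ and every $w$,
\[
\P_\mu(W>w)\le\chi(\mu V)e^{-w}.
\]
Moreover, for every nondecreasing $\psi\ge0$,
\[
\sum_{k=0}^{\tau_0}\psi(\log V(X_k))\le H_\psi(W).
\]
In particular $\tau_0+1\le\Phi(W)$.
\end{lema}

\begin{proof}
Put $U_k=\chi^{k+1}(V(X_k))$. The iterates of $\chi$ are concave and increasing, and $\chi(PV)\le V$ outside $C$. By Jensen's inequality, on $\{k<\tau_0\}$,
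\[
\E(U_{k+1}\,|\,X_0,\dots,X_k)\le\chi^{k+2}(PV(X_k))\le U_k .
\]
Thus $U_{k\wedge\tau_0}$ is a nonnegative supermartingale with $\E_\mu U_0\le\chi(\mu V)$, and the maximal inequality gives the first claim.

Define $r_{-1}=W>r_0>r_1>\dots$ by $\chi^{k+1}(e^{r_k})=e^W$, so that $r_{k-1}-r_k=a(r_k)$. For $0\le k\le\tau_0$ we have $0\le\log V(X_k)\le r_k$. Since $\psi/a$ is nondecreasing,
\[
\psi(\log V(X_k))\le\psi(r_k)\le\int_{r_k}^{r_{k-1}}\frac{\psi(r)}{a(r)}\,dr .
\]
Summing over $k$ completes the proof.
\end{proof}

\begin{prop}\label{tails}
Assume \eqref{drift} and $|f|\le\psi(\log V)$, where $\psi\not\equiv0$ is nondecreasing and $H=H_\psi$ satisfies $\int_0^\infty H(w)^2e^{-w}dw<\infty$. Then for $x\in\mathcal X$ and $\beta_0=\chi(V(x))$,
\begin{equation}\label{exc}
\P_x(A_0>H(w))\le\beta_0e^{-w},\qquad\sup_{z\in C}\P_z(A_1>H(w))\le\beta e^{-w}\qquad(w\ge0),
\end{equation}
and \eqref{BT} holds with the finite numbers
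\begin{equation}\label{BTdrift}
B^2=\E H(\log\beta+\Ex)^2,\qquad T=\E\Phi(\log\beta+\Ex)^2 .
\end{equation}
\end{prop}

\begin{proof}
For $z\in C$, the pair $(A_1,\tau)$ has under $\P_z$ the law of $(A_0,\tau_0+1)$ under $\P_\mu$, where $\mu=P(z,\cdot)$. So Lemma \ref{orbit} gives \eqref{exc} and the value of $B$. It also shows that $\tau$ is stochastically dominated by $\bar\tau=\lfloor\Phi(\log\beta+\Ex)\rfloor$. Decomposing according to the last visit to $C$ up to time $k$, we get
\[
\E_z\E_{X_k}\tau=\sum_{i=0}^k\E_z\big[1_C(X_i)\,\E_{X_i}(\tau-(k-i))_+\big]\le\sum_{j\ge0}\E(\bar\tau-j)_+\le\E\bar\tau^2\le T .
\]
Finally $T<\infty$, because $H(w)\ge\psi(r)(\Phi(w)-\Phi(r))$ for every $r\ge0$.
\end{proof}

\subsection{Geometric drift condition}

Condition \eqref{geo} implies \eqref{drift} with $\phi(y)=\lambda y$, $\chi(y)=y/(1-\lambda)$, $a(r)\equiv a$ and the number $\beta$ of Theorem \ref{thA}. Here we can improve on \eqref{BTdrift}.

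\begin{prop}\label{geoconst}
Assume \eqref{small}, \eqref{geo} and \eqref{growth}, and let $\Theta=\kappa\ell^{s+1}/a$. Then $|f|\le\psi(\log V)$, where
\begin{equation}\label{Hgeo}
\psi(r)=\kappa(r^s+\ell^s),\qquad H_\psi(w)=\frac\kappa a\Big(\frac{w^{s+1}}{s+1}+\ell^sw\Big).
\end{equation}
Moreover, \eqref{BT} holds with $B=2\Theta$ and $T=\ell/a$, and $\sigma^2T\le16\gamma\Theta^2$.
\end{prop}

\begin{proof}
We have $\pi V\le b/\lambda$ by \cite[Theorem 14.3.7]{MT}. Iterating \eqref{geo} gives $P^{k+1}V(z)\le(1-\lambda)K+b/\lambda$ for $z\in C$ and $k\ge0$. Thus $\chi(\mu V)\le\beta/\lambda$ both for $\mu=\pi$ and for $\mu=P^{k+1}(z,\cdot)$. For these initial laws, Lemma \ref{orbit} and the bound $\|\Ex\|_r\le r$, $r\ge1$, give $\|W\|_{2s+2}\le\ell$.

Since $\log V(X_0)\le W$, we get $\pi|g|\le\kappa\ell^s$, which proves the first claim. Furthermore
\[
\|\psi(W)\|_2\le2\kappa\ell^s,\qquad\|H_\psi(W)\|_2\le2\Theta,\qquad\E_\mu(\tau_0+1)\le\E_\mu W/a\le\ell/a .
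\]
The last two bounds give $B$ and $T$. Under $\P_z$ we have $A_1^2\le2\sum_{i=1}^\tau|f(X_i)|\sum_{k=i}^\tau|f(X_k)|$, so by \eqref{Kac}
\[
\int_C\E_zA_1^2\,\pi(dz)\le2\E_\pi|f(X_0)|A_0\le2\E_\pi\psi(W)H_\psi(W)\le8\kappa\ell^s\Theta .
\]
Together with $\pi|f|\le2\kappa\ell^s$ and \eqref{sigma}, this gives $\sigma^2\le16\gamma\kappa\ell^s\Theta$.
\end{proof}

\paragraph{Example. Ladder chains} The following chains follow the orbit in Lemma \ref{orbit} exactly. Given $\phi$ and $\psi$, let $w_0=0$ and $w_{k+1}=w_k+a(w_k)$. Then $w_k\to\infty$ and $k\le\Phi(w_k)$. On $\mathbb Z$ put
\[
V(k)=e^{w_{|k|}},\qquad g(k)=\operatorname{sgn}(k)\,\psi(w_{|k|}).
\]
From $k\ne0$ the chain makes one step towards $0$. From $0$ it jumps to $\pm J$, where the sign is fair and independent of the integer variable $J\ge0$, and $\E e^{w_J}<\infty$.

For $C=\{0\}$, condition \eqref{small} holds with $m=\delta=1$, and \eqref{drift} holds with equality outside $C$. If $\psi$ is as in Proposition \ref{tails}, then $\pi g=0$ by symmetry, and \eqref{sigma} gives
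\begin{equation}\label{ladder}
\sigma^2=\frac{\E F_J^2}{\E J+1},\qquad F_k=\sum_{i=1}^k\psi(w_i).
\end{equation}

\section{The main tool. A joint bound for small and large increments}\label{secTool}

The first lemma will control the predictable variation of the excursion martingale. It is a version of Khas'minskii's lemma \cite{Kh} with an additional linear term.

\begin{lema}\label{Khas}
Let $q\ge0$ and $D>0$ satisfy $\sum_{i=0}^kP^iq\le D+k\sigma^2$ everywhere, for all $k\ge0$. Then for $x\in\mathcal X$ and $n,u\ge1$,
\[
\P_x\Big(\sum_{i=0}^{n-1}q(X_i)>\big(\sigma\sqrt n+2\sqrt{Du}\big)^2\Big)\le e^{-u}.
\]
\end{lema}

\begin{proof}
For $0<\theta<1/D$ let $e_k=\sup_x\E_x\exp(\theta\sum_{i=0}^kq(X_i))$. These numbers are nondecreasing in $k$, and finite since $q\le D$. Telescoping and using $1-e^{-t}\le t$, we get
\[
e^{\theta\sum_{i=0}^kq(X_i)}\le1+\theta\sum_{i=0}^kq(X_i)\,e^{\theta\sum_{l=i}^kq(X_l)} .
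\]
The Markov property and summation by parts now give
\[
e_k\le1+\theta\sup_x\sum_{i=0}^kP^iq(x)\,e_{k-i}\le1+\theta De_k+\theta\sigma^2\sum_{l=0}^{k-1}e_l .
\]
By induction,
\[
e_k\le\frac1{1-\theta D}\Big(1+\frac{\theta\sigma^2}{1-\theta D}\Big)^k\le\exp\frac{\theta(D+k\sigma^2)}{1-\theta D}.
\]
Let $c=\sqrt{D+n\sigma^2}$ and $\theta=\sqrt{u/D}/(c+\sqrt{Du})$. By Markov's inequality, the sum exceeds $(c+\sqrt{Du})^2$ with probability at most $e^{-u}$. It remains to note that $c\le\sigma\sqrt n+\sqrt{Du}$.
\end{proof}

The next proposition says that a deviation of the truncated martingale and the large excursions must share a single budget $u$. It combines the usual exponential supermartingale \cite{Fr} with a compound Poisson comparison.

\begin{prop}\label{joint}
Let $u\ge1$ and $y,\Sigma>0$. Let $d_1,\dots,d_n$ and $Y_0,\dots,Y_n$ be adapted to a filtration $(\G_j)_{j\ge-1}$, and let $q_j$ be $\G_{j-1}$-measurable. Assume that
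\[
d_j\le y,\qquad\E(d_j|\G_{j-1})\le0,\qquad\E(d_j^2|\G_{j-1})\le q_j<\infty,
\]
\[
Y_j\ge0,\qquad\P(Y_j>w\,|\,\G_{j-1})\le p_je^{-w}\quad(w\ge0),
\]
where the numbers $p_j$ satisfy $\sum_{j=0}^np_j\le1/(eu)$. Put $Y=\sum_{j=0}^nY_j$ and define $U\ge0$ by
\[
\Sigma\sqrt{2U}+yU=\max\Big\{\sum_{j=1}^kd_j:\ 0\le k\le n,\ \sum_{j=1}^kq_j\le\Sigma^2\Big\}.
\]
Then $(U,Y+\log u)\in\R_u$ with probability at least $1-13e^{-u}$.
\end{prop}

\begin{proof}
We first show that for $v\ge0$ and $0\le w\le u$,
\begin{equation}\label{two}
\P(U\ge v)\le e^{-v},\qquad\P(U\ge v,\ Y>w)\le\frac eu\,e^{-v-w}.
\end{equation}
Let $\theta=\sqrt{2v}/(\Sigma+y\sqrt{2v})$ and $c=\theta^2/(2(1-\theta y))$. Let $k^*$ be the first $k\in\{0,\dots,n\}$ with $\sum_{j\le k}q_j\le\Sigma^2$ and $\sum_{j\le k}d_j\ge\Sigma\sqrt{2v}+yv$, and let $k^*=n$ if there is none. Put $\zeta_j=\exp(\theta d_j-cq_j)$ for $1\le j\le k^*$ and $\zeta_j=1$ otherwise.

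Since $e^t\le1+t+t^2/(2(1-\theta y))$ for $t\le\theta y<1$, we have $\E(\zeta_j|\G_{j-1})\le1$. Also $\zeta_j\le e$. On $\{U\ge v\}$,
\[
\prod_{j=0}^n\zeta_j\ge\exp\big(\theta(\Sigma\sqrt{2v}+yv)-c\Sigma^2\big)=e^v,
\]
which gives the first bound in \eqref{two}.

For bounded nondecreasing $F\ge0$ let $\mathcal KF(t)=\E F(t+\Ex)$, a function of the same type. Given $\G_{j-1}$, the variable $Y_j$ is stochastically dominated by one that equals $\Ex$ with probability $p_j$ and $0$ otherwise. Hence
\[
\E\big(\zeta_jF(t+Y_j)\,|\,\G_{j-1}\big)\le F(t)+e\,\E\big(F(t+Y_j)-F(t)\,|\,\G_{j-1}\big)\le(I+ep_j\mathcal K)F(t).
\]
Applying this for $j=n,n-1,\dots,0$ yields
\[
\E\Big(F(Y)\prod_{j=0}^n\zeta_j\Big)\le\prod_{j=0}^n(I+ep_j\mathcal K)F(0)\le\sum_{k\ge0}\frac{\mathcal K^kF(0)}{u^kk!}.
\]
For $F=1_{(w,\infty)}$ we have $\mathcal K^kF(0)=e^{-w}\sum_{i<k}w^i/i!\le ku^{k-1}e^{-w}$. The series is therefore at most $(e/u)e^{-w}$, and the second bound in \eqref{two} follows.

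Now let $\eta=u/\lceil u\rceil\in[1/2,1]$. If $U\le u<U+Y$, then $Y>0$. For the largest $i\in\{0,\dots,\lceil u\rceil-1\}$ with $Y>i\eta$, we then have $U\ge u-(i+1)\eta$. By \eqref{two},
\[
\P(U+Y>u)\le e^{-u}+\frac{e^{1+\eta}}\eta\,e^{-u}\le(1+2e^{3/2})e^{-u}.
\]
Taking $v=0$ in \eqref{two} gives $\P(Y>u-\log u)\le e\cdot e^{-u}$. Since $1+2e^{3/2}+e<13$, the proof is complete.
\end{proof}

\section{Concentration for additive functionals and its optimality}\label{secMain}

\subsection{Upper bounds}

We begin with a statement that involves only the tails of excursions. As in \cite{FN,AB}, the proof truncates the increments. We do not recentre after truncation, and we merge all the excesses into a single one by convexity.

\begin{theo}\label{thGen}
Assume \eqref{small} and \eqref{BT}. Suppose that \eqref{exc} holds for some $x\in\mathcal X$, some $\beta_0,\beta\ge1$ and a convex nondecreasing $H\colon[0,\infty)\to[0,\infty)$. Let $n\ge1$ and
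\[
L=1+\log(\beta_0+n\beta),\qquad\Gamma=11\gamma B+4\sigma\sqrt{\gamma T}.
\]
Then for every $u\ge1$,
\begin{equation}\label{gen}
\P_x\Big(S_n^*>\max_{(v,w)\in\R_u}\big\{\sigma\sqrt{2nv}+H(L+w)\big\}+u\big(2H(L+\log u)+\Gamma\big)\Big)\le28e^{-u}.
\end{equation}
\end{theo}

\begin{proof}
Let $\Lambda=L+\log u$ and $Y_j=\inf\{w\ge0:A_j\le H(\Lambda+w)\}$ for $0\le j\le n$. By \eqref{exc} and the strong Markov property, these variables satisfy the assumption of Proposition \ref{joint} with $p_0=\beta_0e^{-\Lambda}$ and $p_j=\beta e^{-\Lambda}$ for $j\ge1$. The function $w\mapsto H(\Lambda+w)-H(\Lambda)$ is convex and vanishes at $0$, so it is superadditive. Therefore
\begin{equation}\label{super}
\sum_{j=0}^n(A_j-H(\Lambda))_+\le H(\Lambda+Y)-H(\Lambda).
\end{equation}
With the notation of Proposition \ref{mart}, apply Proposition \ref{joint} to
\[
y=H(\Lambda)+2\gamma B,\quad d_j=\min(\Delta_j,y),\quad q_j=q(Z_{j-1}),\quad\Sigma=\sigma\sqrt n+2\sqrt{Du}.
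\]
Note that $\sum_{j=1}^{N_n}q_j=\sum_{i<n}q(X_i)$. Using also \eqref{linear} and Lemma \ref{Khas}, we find an event of probability at least $1-14e^{-u}$ on which
\[
\sum_{j=1}^{N_n}q_j\le\Sigma^2\qquad\text{and}\qquad(v,w):=(U,Y+\log u)\in\R_u .
\]
We work on this event.

Let $1\le k\le n$. If $k-1\le\tau_0$, then $S_k\le A_0$. Otherwise $\tau_{j-1}<k-1\le\tau_j$ for some $1\le j\le N_n$, and
\[
S_k\le A_0+\sum_{i=1}^{j-1}\Delta_i+2\gamma B+A_j .
\]
Since $\Delta_i\le A_i+2\gamma B$, we have $\Delta_i\le d_i+(A_i-H(\Lambda))_+$. In both cases \eqref{super} and the definition of $U$ give
\begin{align*}
S_k&\le y+\Sigma\sqrt{2v}+yv+H(\Lambda+Y)\\
&\le\sigma\sqrt{2nv}+H(L+w)+u\big(2y+2\sqrt{2D}\big).
\end{align*}
Finally $2\sqrt{2D}\le7\gamma B+4\sigma\sqrt{\gamma T}$, so $2y+2\sqrt{2D}\le2H(\Lambda)+\Gamma$. The same argument applies to $-f$.
\end{proof}

Combining this with Proposition \ref{tails}, we obtain the general form of Theorem \ref{thA}.

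\begin{theo}\label{thDrift}
Assume \eqref{small}, \eqref{drift} and $|g-\pi g|\le\psi(\log V)$, where $\psi\not\equiv0$ is nondecreasing and $\int_0^\infty H_\psi(w)^2e^{-w}dw<\infty$. Then \eqref{gen} holds for all $x\in\mathcal X$ and $n,u\ge1$, with $H=H_\psi$, $\beta_0=\chi(V(x))$ and $B,T$ given by \eqref{BTdrift}.
\end{theo}

\begin{proof}[Proof of Theorem \ref{thA}]
Apply Theorem \ref{thGen} with the function $H_\psi$ of \eqref{Hgeo}. Condition \eqref{exc} comes from Proposition \ref{tails}, and we take $B,T$ from Proposition \ref{geoconst}. Then $\Gamma\le22\gamma\Theta+16\gamma\Theta=38\gamma\Theta$. For $w\le u$ we have $L+w\le2u\Lambda$, where $\Lambda=L+\log u$. Hence the threshold in \eqref{gen} exceeds the maximum in \eqref{main} by at most
\[
\frac{\kappa u}a\Big(\frac{2\Lambda^{s+1}}{s+1}+4\ell^s\Lambda+38\gamma\ell^{s+1}\Big).
\]
By Young's inequality $\ell^s\Lambda\le\Lambda^{s+1}/(s+1)+\ell^{s+1}$, so this is at most $Mu$.
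\end{proof}

\paragraph{Example. Polynomial tails} Let $\phi(y)=c\min(y,y^\alpha)$ with $c\in(0,1)$ and $\alpha\in(0,1]$. Let $|f|\le\kappa V^\eta$ with $\eta\ge0$, and assume $\omega:=1-\alpha+\eta\in(0,1/2)$. Since $\chi(y)\ge y+\phi(y)$, we have $a(r)\ge\frac c2e^{-(1-\alpha)r}$ for $r\ge0$, so $H(w)\le2\kappa e^{\omega w}/(c\omega)$. Theorem \ref{thDrift} then gives the Fuk--Nagaev inequality
\[
\P_x\big(S_n^*>\sigma\sqrt{2nu}+c'(ne^u)^\omega\big)\le28e^{-u},
\]
with $c'$ independent of $n$ and $u$.

\paragraph{Example. The Metropolis algorithm} Consider the random walk Metropolis chain on $\mathbb R$ with symmetric, positive and continuous target density $\pi$ and proposal density $\varrho$. Suppose that $\log\pi(x)-\log\pi(y)\ge2(y-x)$ for all sufficiently large $x<y$. By \cite{MeT} and \cite[Example 2]{AB}, for large $R$ conditions \eqref{small} and \eqref{geo} hold with $C=[-R,R]$, $V(x)=e^{1+|x|}$ and
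\[
\lambda=\int_0^R\varrho(z)(1-e^{-z})^2dz-2\int_R^\infty\varrho(z)\,dz .
\]
Increasing $R$ improves $\lambda$ but worsens $b$ and $\delta$. Since \eqref{LD} involves $\lambda$ alone, we may let $R\to\infty$. Thus for $|g(x)|\le\kappa(1+|x|)^s$, the bound \eqref{LD} holds with $\lambda=\int_0^\infty\varrho(z)(1-e^{-z})^2dz$.

\subsection{The worst-case quantiles}

We now assume that, as $r\to\infty$,
\begin{equation}\label{reg}
\psi(r)\sim\kappa r^s,\qquad a(r)\sim a_0r^{-\rho},\qquad\text{where } \kappa,a_0>0,\ s,\rho\ge0,\ p:=s+\rho+1>1 .
\end{equation}
The geometric drift has $\rho=0$ and $a_0=a$. The case $\rho>0$ corresponds to $\phi(y)\sim a_0y/(\log y)^\rho$, and there $s=0$ is allowed. Define
\[
u_n=((\rho+1)a_0n)^{1/(\rho+1)},\qquad G(w)=\frac{\kappa w^p}{pa_0},\qquad G_n(w)=G(w)-G(w_-),
\]
where $w_-=(w^{\rho+1}-u_n^{\rho+1})_+^{1/(\rho+1)}$, and
\[
Q_n(u)=\max\{\sigma\sqrt{2nv}+G_n(w):\ v,w\ge0,\ v+w\le u,\ v\le u_n\}.
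\]
Roughly speaking, $G_n(w)$ is the sum collected in $n$ steps of an orbit descending from the height $w$.

\begin{theo}\label{thExact}
Let $\phi$ and the nondecreasing function $\psi\ge0$ satisfy \eqref{reg}, and let $\sigma>0$.

(i) Assume \eqref{small}, \eqref{drift} and $|g-\pi g|\le\psi(\log V)$, and let the asymptotic variance be $\sigma^2$. Then for every starting point $\limsup t_n(u)/Q_n(u)\le1$ as $\min(n,u)\to\infty$.

(ii) There is a ladder chain with asymptotic variance $\sigma^2$ for which, starting from $0$, $t_n(u)/Q_n(u)\to1$ as $\min(n,u)\to\infty$.
\end{theo}

\begin{proof}
Constants below do not depend on $n,u,v,w$. We fix $\va\in(0,1/3)$ and take $n$ and $u$ large. We shall use the formula
\begin{equation}\label{var}
G_n(w)=\min_{c\ge0}\Big\{nc+\int_0^w(\kappa r^s-c)_+\frac{r^\rho}{a_0}\,dr\Big\}.
\end{equation}
Indeed, $G_n(w)$ is the integral of $\kappa r^s$ over $[w_-,w]$ against the measure $r^\rho dr/a_0$, which gives this interval mass at most $n$. This proves the inequality ``$\le$''. Equality holds for $c=0$ if $w\le u_n$, and for $c=\kappa w_-^s$ otherwise.

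Substituting $\theta r$ for $r$ and $\theta^sc$ for $c$ in \eqref{var} gives $G_n(\theta w)\le\theta^pG_n(w)$ for $\theta\ge1$. Hence
\begin{equation}\label{scale}
Q_n(\theta u)\le\theta^pQ_n(u),\qquad\theta\ge1 .
\end{equation}

\smallskip\noindent{\it Proof of (i).} By \eqref{scale} we may replace $u$ by $u+4$. It therefore suffices to show that $S_n^*\le(1+O(\va))Q_n(u)$ with probability at least $1-28e^{-u}$.

Suppose first that $u\le u_n$. Then $L+\log u=O(\log n)$ and $G=G_n$ on $[0,u]$. Since $H_\psi\sim G$, we have $H_\psi(L+w)\le(1+\va)G(w)+C_\va(\log n)^p$. So the threshold in Theorem \ref{thDrift} is at most
\[
(1+\va)Q_n(u+\log u)+C'_\va u(\log n)^p .
\]
The first term is handled by \eqref{scale}. The second is $o(\sqrt{nu})$ if $u\le\sqrt n$ and $o(u^p)$ otherwise, while $Q_n(u)\ge\max(\sigma\sqrt{2nu},G(u))$.

Now let $u>u_n$. If $s=0$, then $\psi\le\kappa$ and $S_n^*\le\kappa n=G_n(u)$. If $s>0$, let $\Lambda=L+\log u$, let $c_0$ be a minimizer in \eqref{var} for $w=L+u$, and put
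\[
c=\psi(\Lambda)+(1+\va)c_0,\qquad\tilde\psi=(\psi-c)_+ .
\]
By Lemma \ref{orbit}, the sums of $\tilde\psi(\log V)$ over excursions satisfy \eqref{exc} with $H=H_{\tilde\psi}$, and $H_{\tilde\psi}(\Lambda)=0$. Apply \eqref{super} to these sums, and Proposition \ref{joint} with $d_j=0$. With probability at least $1-13e^{-u}$,
\[
S_n^*\le nc+\sum_{i<n}\tilde\psi(\log V(X_i))\le nc+H_{\tilde\psi}(L+u)\le n\psi(\Lambda)+(1+\va)^2G_n(L+u).
\]
The last step uses \eqref{reg} for $r\ge\Lambda$ and the fact that $\tilde\psi$ vanishes on $[0,\Lambda]$. In the present case $\Lambda=O(\log u)$, while
\[
G_n(u)\ge G(u)(u_n/u)^{\rho+1}=\kappa(\rho+1)nu^s/p .
\]
Thus $n\psi(\Lambda)=o(G_n(u))$, and $G_n(L+u)\le(1+L/u)^pG_n(u)$ completes the proof of (i).

\smallskip\noindent{\it Proof of (ii).} For $i\ge1$ let $k_i=\min\{k:w_k\ge i\}$. Then $w_{k_i}\le i+a(0)$ and $k_i=O(i^{\rho+1})$. Let $\mu_0$ be the probability measure proportional to $\sum_ii^{-2}e^{-i}\delta_{k_i}$, so that $\int e^{w_k}\mu_0(dk)<\infty$. Fix $l$ with $F_l^2/(l+1)>\sigma^2$, which is possible since $F_l$ grows at least linearly.

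The law of $J$ will be a mixture of $\mu_0$, $\delta_0$ and $\delta_l$ with positive weights. The ratio in \eqref{ladder} is continuous in the weights, vanishes at $\delta_0$ and exceeds $\sigma^2$ at $\delta_l$. So the weights can be chosen to make it equal to $\sigma^2$. The excursions from $0$ are i.i.d., and we produce a large value of $S_n$ in two steps.

{\it Step 1. One large excursion.} For $w\ge0$ let $k=k_{\lfloor w\rfloor+1}$. Then $w_k\ge w$ and, for a constant $c_1>0$,
\[
\P_0(X_1=k)\ge c_1(1+w)^{-2}e^{-w}.
\]
On this event the first excursion contributes to $S_n$ the sum $F$ of the $\min(k,n-1)$ largest numbers among $\psi(w_1),\dots,\psi(w_k)$. We can write
\[
F=(n-1)c+\sum_{i=1}^k(\psi(w_i)-c)_+,
\]
where $c=0$ if $k\le n-1$, and $c$ is the smallest of the collected numbers otherwise. The increments $w_i-w_{i-1}=a(w_{i-1})$ are bounded. So by \eqref{reg} there is $r_\va$ such that, whenever $r\in[w_{i-1},w_i]$ and $r\ge r_\va$,
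\[
\psi(w_i)\ge(1-\va)\kappa r^s,\qquad\frac1{w_i-w_{i-1}}\ge(1-\va)\frac{r^\rho}{a_0}.
\]
Comparing the sum with the integral in \eqref{var}, taken at $c/(1-\va)$, we get
\[
F\ge(1-\va)^2G_n(w)-G(r_\va).
\]

{\it Step 2. A Gaussian fluctuation.} Fix $\vartheta$ with $1/(2p-1)<\vartheta<1/(\rho+1)$, which is possible since $s+\rho>0$, and let $0\le v\le n^\vartheta$. Choose $z$ so large that the standard Gaussian tail at $z$ exceeds $e^{-(1+\va)z^2/2}$. Consider $I=\lfloor2v/z^2\rfloor+1$ consecutive groups, each of
\[
j=\lfloor(1-2\va)n/(I\,\E_0\tau)\rfloor
\]
excursions. Note that $j\to\infty$ uniformly in $v$.

Call a group good if its sum is at least $z\sigma\sqrt{j\E_0\tau}$ and its duration is at most $(1+\va)j\E_0\tau$. By the central limit theorem and the law of large numbers, for large $n$ a group is good with probability at least $e^{-(1+\va)z^2/2}$. Hence all groups are good with probability at least $c_\va e^{-(1+\va)v}$. In that case their total duration is at most $(1-\va)n$, and their total sum is at least
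\[
z\sigma\sqrt{(1-3\va)nI}\ge(1-3\va)\sigma\sqrt{2nv}.
\]

{\it Conclusion.} If $u\le n^\vartheta$, take a maximizer $(v,w)$ in the definition of $Q_n(u)$, and let the groups of Step 2 follow the excursion of Step 1. That excursion lasts $O(u^{\rho+1})=o(n)$ steps, so all the groups are completed before time $n$.

If $u>n^\vartheta$, put $u'=\min(u,u_n)$. Then $\sqrt{nu'}=o(G(u'))$ and $G(u')\le G_n(u)$, so $Q_n(u)\sim G_n(u)$. In this case we use Step 1 alone, with $w=u$.

In both cases the remaining part of $S_n$, if any, is conditionally symmetric, hence nonnegative with probability at least $1/2$. Therefore
\[
\P_0\big(S_n\ge(1-3\va)Q_n(u)-G(r_\va)\big)\ge c'_\va(1+u)^{-2}e^{-(1+\va)u}.
\]
With $u/(1+2\va)$ in place of $u$, the right side exceeds $e^{-u}$ for large $u$. By \eqref{scale},
\[
t_n(u)\ge(1-3\va)(1+2\va)^{-p}Q_n(u)-G(r_\va).
\]
Since $\va$ is arbitrary and $Q_n(u)\to\infty$, this together with (i) proves (ii).
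\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
Take $\phi(y)=\lambda y$, so that $\rho=0$, $a_0=a$, $u_n=an$, and the two definitions of $Q_n$ agree. Part (i) follows from Theorem \ref{thExact}(i) with the envelope \eqref{Hgeo}. Part (ii) follows from Theorem \ref{thExact}(ii) with $\psi(r)=\kappa r^s$. The corresponding ladder chain satisfies \eqref{growth}, and \eqref{geo} with $K=1$ and $b=PV(0)$.
\end{proof}

\subsection{The remainder term}

It remains to show that neither summand of $M$ can be reduced in order. The need for a logarithmic factor was first observed, for bounded functions, in \cite[Section 3.3]{Ad}. Write
\[
R=\sigma\sqrt{2nu}+\frac{\kappa(L+u)^{s+1}}{(s+1)a},
\]
which is at least the maximum in \eqref{main}.

\begin{prop}\label{remainder}
Fix $\lambda,s,\kappa$. There is $c>0$ such that, for every fixed integer $u\ge150$ divisible by $10$, the following holds for chains and functions satisfying \eqref{small}, \eqref{geo} and \eqref{growth} with $K,b,V(x)\le e$.

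(i) For all large $n$ there is an example with $m=\delta=1$ and $\P_x(S_n^*>R+cu(\log n)^{s+1})>28e^{-u}$.

(ii) For all $m\ge1$ and $\delta\le1/4$ with $m/\delta$ large, there are an example and $n$ with $\P_x(S_n^*>R+cum/\delta)>28e^{-u}$.
\end{prop}

\begin{proof}
(i) Take the geometric ladder chain with $\psi(r)=\kappa r^s$ and $x=0$. Let $J$ equal $k=\lfloor a^{-1}\log(n/u)\rfloor$ with probability $u/(1000n)$, and $0$ otherwise. Then $PV(0)\le2$ and $F_k\sim\kappa(\log n)^{s+1}/((s+1)a)$. By \eqref{ladder}, $n\sigma^2\le uF_k^2/1000$, so $R\le(u/20+2)F_k$ for large $n$.

Since $k=o(n)$, the variable $S_n/F_k$ converges in law to the difference of two independent Poisson variables of mean $u/2000$. This difference equals $u/10$ with probability at least $e^{-u/1000}200^{-u/10}>28e^{-u}$. It remains to note that $(u/10-1)-(u/20+2)\ge u/40$.

(ii) Let $n=2\lceil u\gamma\rceil$. The states are $0$ and $(\pm,i)$ for $1\le i\le m$. We take $x=0$, $C=\mathcal X$, $V\equiv e$, $g(0)=0$ and $g(\pm,i)=\pm\kappa$. From $0$ the chain moves to each of $(\pm,1)$ with probability $1/(2n)$, and otherwise stays. From $(\pm,i)$ with $i<m$ it moves to $(\pm,i+1)$. From $(\pm,m)$ it moves to $0$ with probability $2\delta$, and otherwise to $(\pm,1)$.

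Then $P^m(\cdot,\{0\})\ge2\delta(1-1/n)^m\ge\delta$. Computing the variance from the excursions out of $0$ gives $n\sigma^2\le\kappa^2\gamma^2/2$. Hence $R\le\kappa\gamma\sqrt u+O((\log\gamma)^{s+1})$, where $\sqrt u\le u/12$.

The chain leaves $0$ by time $n/2$ with probability at least $1/3$. It then stays away for at least $u\gamma/6$ steps with probability at least $(1-2\delta)^{u/(6\delta)}\ge e^{-u/2}$. Thus
\[
\P_0(S_n^*\ge\kappa u\gamma/6)\ge e^{-u/2}/3>28e^{-u},
\]
which proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ad} R. Adamczak, A tail inequality for suprema of unbounded empirical processes with applications to Markov chains, \emph{Electron. J. Probab.} 13 (2008).
\bibitem{AB} R. Adamczak, W. Bednorz, Exponential concentration inequalities for additive functionals of Markov chains, \emph{ESAIM Probab. Stat.} 19 (2015); arXiv:1201.3569, whose numbering we use.
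\bibitem{BMP} M. Bakhshizadeh, A. Maleki, V. H. de la Pe\~na, Sharp concentration results for heavy-tailed distributions, \emph{Inf. Inference} 12 (2023).
\bibitem{BBLZ} M. Bazhba, J. Blanchet, R. J. A. Laeven, B. Zwart, Large deviations asymptotics for unbounded additive functionals of diffusion processes, arXiv:2202.10799.
\bibitem{BC} P. Bertail, S. Cl\'emen\c con, Sharp bounds for the tails of functionals of Markov chains, \emph{Theory Probab. Appl.} 54 (2010).
\bibitem{BGM} J. Blanchet, P. Glynn, S. Meyn, Large deviations for the empirical mean of an M/M/1 queue, \emph{Queueing Syst.} 73 (2013).
\bibitem{BKLP} F. Brosset, T. Klein, A. Lagnoux, P. Petit, Large deviations at the transition for sums of Weibull-like random variables, arXiv:2007.08164.
\bibitem{DGMe} J. Dedecker, S. Gou\"ezel, F. Merlev\`ede, Large and moderate deviations for bounded functions of slowly mixing Markov chains, arXiv:1607.06224.
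\bibitem{DMR} J. Dedecker, F. Merlev\`ede, E. Rio, Deviation inequalities for dependent sequences with applications to strong approximations, arXiv:2307.02255.
\bibitem{DFMS} R. Douc, G. Fort, E. Moulines, P. Soulier, Practical drift conditions for subgeometric rates of convergence, \emph{Ann. Appl. Probab.} 14 (2004).
\bibitem{DGM} R. Douc, A. Guillin, E. Moulines, Bounds on regeneration times and limit theorems for subgeometric Markov chains, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008); arXiv:math/0601036, whose numbering we use.
\bibitem{DMNS} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, Probability and moment inequalities for additive functionals of geometrically ergodic Markov chains, arXiv:2109.00331.
\bibitem{DMNSS} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, M. Sheshukova, Rosenthal-type inequalities for linear statistics of Markov chains, arXiv:2303.05838, version of June 2023.
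\bibitem{Fr} D. A. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975).
\bibitem{FN} D. Kh. Fuk, S. V. Nagaev, Probability inequalities for sums of independent random variables, \emph{Theory Probab. Appl.} 16 (1971).
\bibitem{Kh} R. Z. Khas'minskii, On positive solutions of the equation $\mathfrak Au+Vu=0$, \emph{Theory Probab. Appl.} 4 (1959).
\bibitem{Le} M. Lema\'nczyk, General Bernstein-like inequality for additive functionals of Markov chains, \emph{J. Theoret. Probab.} 34 (2021); arXiv:1811.09870, whose numbering we use.
\bibitem{MeT} K. L. Mengersen, R. L. Tweedie, Rates of convergence of the Hastings and Metropolis algorithms, \emph{Ann. Statist.} 24 (1996).
\bibitem{MPR} F. Merlev\`ede, M. Peligrad, E. Rio, A Bernstein type inequality and moderate deviations for weakly dependent sequences, \emph{Probab. Theory Related Fields} 151 (2011).
\bibitem{MT} S. P. Meyn, R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.
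\bibitem{Na} A. V. Nagaev, Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I, II, \emph{Theory Probab. Appl.} 14 (1969).
\bibitem{Rio} E. Rio, About the constants in the Fuk--Nagaev inequalities, \emph{Electron. Commun. Probab.} 22 (2017).
\end{thebibliography}

\end{document}
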